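# Shortest Realizations of Directed Sequence Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequence digraph of a text records which ordered pairs of words occur together in a sliding window of size $w$. Let $L(n,w)$ be the worst-case length of a shortest text realizing an unweighted sequence digraph with at most $n$ vertices. Khalife, Ponty and Bulteau proved a lower bound of roughly $(n/3w)^{w-1}$, which is never more than exponential in $n$. We determine how far this bound can be improved.

For every fixed $w\ge2$, we show that $L(n,w)=\Theta(n^{w+1})$. When $w<n$ varies with $n$, we show that $L(n,w)=n^{(1-o(1))(w+1)}$ if and only if $n-w=n^{1-o(1)}$. In particular, some digraphs only have realizations of nearly factorial length. The maximum of $L(n,w)$ over $w\le n$ is $n^n/(\log n)^{\Theta(n)}$, whereas for $w\ge n\ge6$ the length drops to $\Theta(n^3w)$.

## 1 Introduction

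Co-occurrence models summarize a text by the pairs of words that appear close to each other [4, 5]. The summary has quadratic size in the vocabulary, whatever the length of the text. It is then natural to ask for a converse: *if a summary comes from some text, how long must that text be?*

Khalife, Ponty and Bulteau [3] initiated the algorithmic study of this inverse problem. They proved that realizability of a digraph is NP-hard for every fixed window size $w\geq3$. They also showed that the obvious certificate, the text itself, may be exponentially long. Their example keeps a counter in the window and devotes a separate part of the vocabulary to each digit. As the window grows, these parts shrink, and the length never exceeds $2^{O(n)}$.

In this article we study the extremal question behind that example. Our main construction stores information in the *order* of the words in the window, and reaches length $n^{(1-o(1))n}$. We complement it with upper bounds, which identify the window sizes for which the exponent given by a simple count of windows is attained.

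### 1.1 Definitions and problem statement

Throughout, $w\ge2$ and $k=w-1$. We write $[p]=\{1,\dots,p\}$, and logarithms are binary. Elements of the vocabulary are called *letters*, and a *factor* is a contiguous part of a sequence.

**Definition 1** ([3]). The *sequence digraph* $G_w(x)$ of $x=x_1\cdots x_p$ has the letters of $x$ as vertices. Its arcs are the pairs $(x_i,x_j)$ with $0<j-i\le k$, loops included. A *realization* of a digraph $G$ is a sequence $x$ with $G_w(x)=G$.

**Definition 2.** $L(n,w)$ is the maximum, over all realizable digraphs with at most $n$ vertices, of the length of a shortest realization.

This is the directed unweighted variant, denoted DU in [3]. A sequence $y$ is *admissible* for $G$ if $G_w(y)$ is a subgraph of $G$. In an admissible sequence, two occurrences of a letter without a loop are at distance at least $w$.

### 1.2 Related work

To our knowledge, the best previous lower bound is that of [3, Section 5], which reads
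$$L(3kN+1,\;k+1)\ \ge\ 2kN^k .$$
We reuse two ideas from that paper: running a counter inside the window, and fixing the beginning of a realization through vertices of small degree. The bipartite bottleneck in Section 3 is the folklore example for long directed postman tours, which correspond to $w=2$.

Similar extremal questions have been studied in reconfiguration. Bousquet, Durain, Pierron and Thomassé [1] bound the length of shortest transformations between independent sets. Their states are unordered sets, so there are at most $2^n$ of them. Jeong [2] constructs friends-and-strangers graphs, whose states are permutations, with components of exponential diameter.

Our gate-by-gate simulation of a circuit is standard. The principle of designing a counter so that memory faults cannot shorten its run is familiar from lossy counter machines [6]. No theorem from these works is needed in the proofs.

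### 1.3 Paper outline

Section 2 states the results. Section 3 treats constant window sizes and windows at least as large as the vocabulary. Section 4 gives the main construction, and Section 5 proves the upper bound for $w$ close to $n$.

## 2 Results overview

We first determine the order of $L(n,w)$ at both ends of the range of $w$.

**Theorem 1.**

(i) *If $n\ge16w$, then $\left(\frac{n}{16w}\right)^{w+1}\le L(n,w)\le 2n^{w+1}$. The upper bound holds for all $n,w\ge2$.*

(ii) *If $w\ge n\ge6$, then $L(n,w)=\Theta(n^3w)$, with absolute constants.*

Like the bound of [3], the lower bound in (i) loses a factor of order $w$ per letter of the window. Our main result replaces this loss by a polylogarithmic one whenever $w\le n-n/\log n$.

**Theorem 2.** *For all sufficiently large $n$ and all $2\le w<n$,*
$$L(n,w)\ \ge\ \left(\frac{n}{\lambda^{16}}\right)^{w+1},\qquad\text{where }\lambda=\frac{n\log n}{n-w}.$$

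Some dependence on $n-w$ is unavoidable.

**Theorem 3.** *There is an absolute constant $C$ such that, for $2\le w\le n$ and $d=n-w+1$,*
$$L(n,w)\ \le\ C^n\,(nd)^{n/2}\,n^{2d}.$$

**Corollary 4.** *As $n\to\infty$:*

(i) *For any $w=w(n)$ with $2\le w<n$, we have $L(n,w)=n^{(1-o(1))(w+1)}$ if and only if $n-w=n^{1-o(1)}$.*

(ii) $\max_{2\le w\le n}L(n,w)=n^n/(\log n)^{\Theta(n)}$.

*Proof.* (i) If $n-w=n^{1-o(1)}$, then $\lambda=n^{o(1)}$ and Theorems 1(i) and 2 apply. Otherwise, for some $\varepsilon>0$, we have $n-w\le n^{1-\varepsilon}$ for infinitely many $n$. For these $n$ we have $w\sim n$, and Theorem 3 gives $L(n,w)\le n^{(1-\varepsilon/2+o(1))n}$.

(ii) Theorem 2 with $w=n-\lceil n/\log n\rceil$ gives the lower bound $n^n2^{-n}(\log n)^{-32n}$. If $d\ge n\log\log n/(8\log n)$, Theorem 1(i) gives the upper bound $2n^{n+2}(\log n)^{-n/8}$. For smaller $d$, Theorem 3 gives $n^n(\log n)^{-n/4+o(n)}$. ∎

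| Window size | Lower bound from [3] | This paper |
|---|---|---|
| $w$ fixed | $\Omega(n^{w-1})$ | $\Theta(n^{w+1})$ |
| $w=\lfloor n^\alpha\rfloor$, $0<\alpha<1$ | $n^{(1-\alpha-o(1))w}$ | $n^{(1-o(1))w}$ |
| worst $w\le n$ | $2^{\Omega(n)}$ | $n^n/(\log n)^{\Theta(n)}$ |
| $w\ge n\ge6$ | none | $\Theta(n^3w)$ |

*Table 1: Worst-case length of a shortest realization of an unweighted digraph.*

## 3 Constant and very large window sizes

### 3.1 Labels and counters

Each of our digraphs is defined as the sequence digraph of one intended sequence, so it is realizable by construction. We often attach *labels* to some occurrences in that sequence. Differently labelled copies of a letter count as different letters.

**Lemma 5.** *Suppose that $G_w(x)$ is loopless, that $\tilde x$ is a labelled version of $x$, and that $\tilde y$ realizes $G_w(\tilde x)$.*

(i) *Erasing the labels of $\tilde y$ gives a sequence admissible for $G_w(x)$.*

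(ii) *If a letter occurs in $\tilde x$ only at position $i\le k$, then it occurs in $\tilde y$ only at position $i$, preceded by the same set of letters. The symmetric statement holds for positions counted from the end.*

*Proof.* Part (i) is immediate. In (ii), the letter has $i-1<k$ in-neighbours. An occurrence at position $j$ of $\tilde y$ is preceded by $\min(j-1,k)$ distinct in-neighbours, so $j\le i$. As there is no loop, there is only one occurrence, and it must realize all $i-1$ incoming arcs. ∎

We use the following *counter* with $K\ge1$ digits in base $Q\ge2$. For $t=aK+r\ge0$ with $0\le r<K$, let $v_t=\lfloor a/Q^r\rfloor\bmod Q$. Let $c_t=1$ if $Q^r$ divides $a$, and $c_t=0$ otherwise. The sequence $(v_t,c_t)$ has period $KQ^K$. With the convention $v_t=Q-1$ for $t<0$, it is determined by the rules
$$v_t\equiv v_{t-K}+c_t\pmod Q,\tag{1}$$
$$c_t=1\iff K\mid t\ \text{ or }\ (v_{t-1},c_{t-1})=(0,1).\tag{2}$$
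Each rule involves at most two indices, so it can be enforced by missing arcs.

**Proposition 6.** *If $n\ge16w$, then $L(n,w)\ge(n/16w)^{w+1}$.*

*Proof.* Take $K=k$, $Q=2\lfloor n/16k\rfloor$ and $N=\lfloor n/5\rfloor$. Let $z_t=(t\bmod 2k,\,v_t,\,c_t)$, and call the first coordinate the *phase*. Since $Q$ is even, $z$ has period $P=kQ^k$.

Every sequence that is admissible for $G_w(z)$ and begins with $z_0\cdots z_{k-1}$ is a prefix of $z$. Indeed, consider the letter following $z_{t-k}\cdots z_{t-1}$. Modulo $2k$, its phase lies in both $[t-k+1,t]$ and $[t,t+k-1]$, so it equals $t$. An arc that increases the phase by $j\in[k]$ only arises from positions at distance $j$. Hence (1) and (2) hold, and the letter is $z_t$.

The letter $\alpha=z_{k-1}$ occurs exactly at the indices $t\equiv k-1\pmod P$, and it is always followed by $\beta=z_k$. Consider the prefix of $z$ containing $N^2+1$ factors $\alpha\beta$. Give its first $k$ letters a special label. Label the last $N^2$ factors $\alpha\beta$ as $\alpha_i\beta_j$, using each $(i,j)\in[N]^2$ once. The resulting digraph has at most $4kQ+k+2N\le n$ vertices.

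By Lemma 5, every realization is a labelled prefix of $z$. Each occurrence of $\alpha$ realizes at most one arc $(\alpha_i,\beta_j)$, and the first occurrence realizes none. The length is therefore at least $N^2P\ge(n/16w)^{w+1}$. ∎

### 3.2 Geodesics

A *geodesic* of $G$ is an admissible sequence of length at least $k$ such that no shorter admissible sequence has the same first $k$ and last $k$ letters. Replacing a factor by an admissible sequence with the same first $k$ and last $k$ letters preserves admissibility. Hence every factor of a geodesic of length at least $k$ is a geodesic, and the length-$k$ factors of a geodesic are distinct.

**Lemma 7.** *For $n\ge2$ we have $L(n,w)\le2n^{w+1}$. Moreover, suppose that in every digraph with at most $n$ vertices, the geodesics that use no letter with a loop have length at most $Z$, where $Z\ge k$. Then $L(n,w)=O(n^3Z)$.*

*Proof.* Let $\Gamma\ge k$ bound the length of all geodesics. In a realization of length at least $w$, select for each arc one window of $w$ letters that realizes it. Discard what precedes the first selected window and what follows the last. Then reconnect the last $k$ letters of each selected window to the first $k$ letters of the next by a geodesic. This gives $L(n,w)\le n^2(\Gamma+1)$. Since we may take $\Gamma=n^k+k-1$, the first bound follows.

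Suppose that $u$ has a loop. A factor that starts and ends with $u$ can be replaced by $u^k$ without creating new arcs. So, outside the first $k$ and last $k$ positions of a geodesic, all occurrences of $u$ lie in an interval of $k$ positions. Removing these at most $n+2$ intervals leaves at most $n+1$ factors without looped letters. We may therefore take $\Gamma=(n+2)k+(n+1)Z$. ∎

*Proof of Theorem 1.* Part (i) follows from Proposition 6 and Lemma 7.

For (ii), consider an admissible sequence without looped letters. If $w>n$, it has length at most $n$. If $w=n$, it has period $n$, and so it has at most $n$ distinct factors of length $k$. Lemma 7 thus applies with $Z=2w$.

For the lower bound, let $N=\lfloor n/3\rfloor\ge2$ and take the digraph of
$$\prod_{(i,j)\in[N]^2}a_i^w\,b_j^w\,p_1^w\cdots p_N^w .$$
Apart from loops, its arcs go from one layer to the next in the cyclic order $\{a_i\}_i,\{b_j\}_j,\{p_1\},\dots,\{p_N\}$. No arc skips a layer. So in any realization, each maximal run of equal letters other than the first and last has length at least $k$. Each of the $N^2$ arcs $(a_i,b_j)$ must then be realized by two adjacent runs, and the length is at least $(N^2-1)Nk$. ∎

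## 4 Realizations of nearly factorial length

When $w$ is close to $n$, we cannot afford even two versions of a typical letter of the window, so information has to be stored in the order of the letters. The difficulty is that a missing arc can only delay a letter. Whenever two letters become available together, a realization may write them in the wrong order.

We will tolerate these errors. A small part of the window simulates a controller, which reads, decrements and rewrites a number stored in the remaining part. The number is encoded so that every error increases it.

### 4.1 Simulating a controller

A *token system* consists of a width $m$, a finite set of *tokens* partitioned into $\kappa$ *classes*, and a reflexive relation $\lhd$ on the tokens.

- A *mask* is a union of classes with exactly $m$ tokens, no two distinct ones being related.
- A *schedule* is a sequence of masks $P_0,\dots,P_T$ such that for every $v\in P_{\tau+1}$, some $u\in P_\tau$ satisfies $u\lhd v$.
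- A *layout* of a schedule is a sequence of bijections $p_\tau:P_\tau\to[m]$ such that
$$p_\tau(u)\le p_{\tau+1}(v)\quad\text{whenever }u\in P_\tau,\ v\in P_{\tau+1},\ u\lhd v.\tag{3}$$

We call the elements of $[m]$ *slots*. The *row* $X_\tau$ lists $P_\tau$ in the order given by $p_\tau$. By reflexivity, a token present in two consecutive rows cannot move left. In particular, consecutive rows with the same mask are equal.

A *controller* has bit strings of a fixed length as states, an initial state $a_0$, and a transition relation containing all pairs $(a,a)$. Each state $a$ specifies a union of classes $P(a)$. We require every computation $a_0,a_1,\dots,a_T$ to give a schedule $P(a_0),\dots,P(a_T)$.

The controller has *size* $S$ if it is described by a Boolean circuit with $S$ nodes, counting inputs and gates of fan-in at most two. On input $(a,a')$, this circuit decides whether $(a,a')$ is a transition, and outputs for each class whether it is contained in $P(a')$.

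A transition is encoded by a *block* $C(a,a')$ of $\gamma=S+2\kappa$ *cells*, in the following order:

1. one cell for each bit of $a$;
2. one cell for each bit of $a'$;
3. one cell for each gate, in topological order, showing the values of its inputs;
4. two cells for each class, both showing 1 if the class is contained in $P(a')$ and 0 otherwise.

Each cell has its own alphabet of at most four letters. The *encoding* of a computation and a layout is the sequence
$$C(a_0,a_0)\,X_0\;\,C(a_0,a_1)\,X_1\;\cdots\;C(a_{T-1},a_T)\,X_T .$$
A block together with the following row is a *round*. We set $w=\gamma+m$, the length of a round.

**Lemma 8.** *Let $x$ be an encoding. Then $G_w(x)$ is loopless. Let $y$ be admissible for $G_w(x)$ and begin with $C(a_0,a_0)$. Then the letters of cell $i$ occur in $y$ only at positions congruent to $i$ modulo $w$. If $w$ divides $|y|$, then $y$ is an encoding.*

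*Proof.* The digraph $G_w(x)$ has the following properties.

(a) No arc joins two letters of the same cell, and by (3) there is no arc $(u,v)$ with $u\lhd v$. In particular, there are no loops.

(b) There is no arc from a class cell showing 0 to a token of that class. Indeed, the only tokens within $k$ positions after a cell belong to its own round.

(c) An arc from cell $i$ to cell $j$ comes from a single block if $i<j$, and from consecutive blocks if $i>j$. In the first case, its ends agree on any circuit value that they share. In the second case, a bit of the old $a'$ agrees with the same bit of the new $a$.

Also, the gate that checks the transition only occurs with output 1.

We proceed by induction along $y$. Suppose that a correct block leading to the state $a_\tau$ has just been written. Each of the next $m$ positions is within distance $k$ of the whole block. By (a) and (b), these positions hold distinct tokens of $P(a_\tau)$, so they form a row $X_\tau$. If $\tau\ge1$, then (a) implies (3) between $X_{\tau-1}$ and $X_\tau$.

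Now consider position $i\le\gamma$ of the next round. The preceding $k$ letters consist of $X_\tau$ and one letter from each cell other than $i$. This excludes the letters of all other cells, as well as the tokens of $P(a_\tau)$. We exclude the remaining tokens in two cases.

- If $i$ is not a class cell, all class cells of the previous block are among these $k$ letters, and (b) applies.
- If $i$ is a class cell, the cells already written describe a transition $(a_\tau,a_{\tau+1})$. A token of $P(a_{\tau+1})$ is excluded by (a) and the definition of a schedule. A token outside both masks is excluded by (b), using one of its two class cells other than $i$.

So the letter belongs to cell $i$. By (c), it continues a correct block for a transition out of $a_\tau$. ∎

### 4.2 A memory whose errors go in one direction

Fix integers $g\ge3$ and $q,s\ge1$, and let $b=qs$. We divide a row into $g$ *segments*, followed by at least one *padding slot*. Segment $\sigma$ consists of $q$ *bins* of $s$ slots each, delimited by $q+1$ *post slots*:
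$$(\sigma,0)\quad\boxed{\text{bin }1}\quad(\sigma,1)\quad\boxed{\text{bin }2}\quad\cdots\quad\boxed{\text{bin }q}\quad(\sigma,q).$$

**Tokens.** There are four kinds.

- For each segment $\sigma$ and *colour* $j\in[q]$, there is a class $D(\sigma,j)$ of $s$ *data tokens*.
- There is one class of *padding tokens*, as many as there are padding slots.
- There are *fillers* $h(i,r,\varphi)$ for $i\in[q]$, $r\in[s]$ and *parity* $\varphi\in\{0,1\}$. They are shared by all segments, and $h(i,r,\varphi)$ is called a filler for bin $i$.
- Each post slot $(\sigma,i)$ has one *idle post* and several *active posts*. For $i\ge1$ there are two active posts, of parities 0 and 1. For $i=0$ there is one for each *level* $j\in\{0,\dots,q\}$, and it has the parity of $j$.

Each filler and each post is a class by itself, so $\kappa=O(gq+b)$. Besides the reflexive pairs, $\lhd$ contains the following.

(R1) $u\lhd v$ for any two posts of the same post slot.

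(R2) $u\lhd h\lhd v$ whenever $h$ is a filler for bin $i$, and $u,v$ are active posts of $(\sigma,i-1)$ and $(\sigma,i)$ respectively, with parity opposite to that of $h$.

(R3) $u\lhd v$ whenever $u$ is the post of $(\sigma,0)$ of level $j-1$ and $v\in D(\sigma,j)$.

**Masks.** The *rest mask* $M_*$ consists of all data tokens, padding tokens and idle posts. Let $0\le j\le q$, and let $\eta\in\{0,\dots,s\}^q$ have sum $(q-j)s$. The mask $M(\sigma,j,\eta)$, of *level* $j$, is obtained from $M_*$ by two changes:

- the idle posts of segment $\sigma$ are replaced by active posts with the parity of $j$, using level $j$ at $(\sigma,0)$;
- the classes $D(\sigma,j+1),\dots,D(\sigma,q)$ are replaced by the fillers $h(i,r,j\bmod2)$ with $r\le\eta_i$.

**Tables.** A *table* is a $q\times q$ matrix of nonnegative integers whose lines and columns all sum to $s$. A segment filled with its own data tokens *stores* the table whose entry $(j,i)$ counts the tokens of colour $j$ in bin $i$.

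To order the tables, list the prefix sums of line $q$, then those of line $q-1$, and so on, and compare these lists lexicographically. This gives each table a *rank* in $\{0,\dots,B-1\}$, where $B$ is the number of tables. Two placements of the $b$ tokens with the same table differ by permutations within colours and within bins. Hence
$$B\ \ge\ \frac{b!}{(s!)^{2q}}\ \ge\ \left(\frac{q}{es}\right)^{b}.\tag{4}$$

**The controller.** It starts with the rest mask and has a register holding one table. A *visit* of segment $\sigma$ consists of three steps.

1. *Read.* Set $\eta=0$ and move to $M(\sigma,q,\eta)$. For $j=q,\dots,1$, guess line $j$ of the register, add it to $\eta$, and move to $M(\sigma,j-1,\eta)$. The guess must be a nonnegative integer vector of sum $s$ that keeps all entries of $\eta$ at most $s$. At level 0, the register holds a table.
2. *Decrement.* Replace this table by the one whose rank is smaller by one, modulo $B$.
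3. *Write.* For $j=1,\dots,q$, subtract line $j$ of the register from $\eta$ and move to $M(\sigma,j,\eta)$. Then return to $M_*$.

A *pass* begins with a *wait*. It then visits the segments $1,2,\dots$ in order, and ends after the first visit that reads a nonzero rank. If all $g$ visits read rank 0, the controller halts. Otherwise it starts a new pass.

A wait is a stay in a state in which a dedicated *waiting bit* equals 1. This state and the states just before and after it have mask $M_*$. The waiting bit is 0 in all other states, including the initial and halting ones.

By (R1)–(R3), every computation gives a schedule. The controller can be implemented with size
$$S=O(gq+b\log 2b).$$
Indeed, a table can be stored as the list of the bins of $b$ tokens, and its predecessor can be found by exhaustive search in space $O(b\log2b)$. So a fixed nondeterministic one-tape Turing machine runs the program in space $O(\kappa+b\log 2b)$, preparing each new mask as a vector of $\kappa$ bits. One step of this machine is checked by a circuit of linear size. We keep the current mask in $\kappa$ further bits, and let a single transition copy the prepared mask into them.

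Call a layout *anchored* if the following two conditions hold:

- in its first and last rows, each post is in its own slot;
- in its first row, each segment is filled with its own data tokens and stores the table of rank $B-1$.

There is a halting computation with an anchored layout, whose waits have any prescribed positive length. To obtain it, always guess the lines actually stored, and keep the posts in their slots. Put each returning colour in the bins prescribed by the register, never move a data token while it is present, and put the fillers for bin $i$ in the remaining slots of that bin. We call this the *intended* computation and layout.

**Lemma 9.** *If a halting computation has an anchored layout, then every data token present in a row lies in its own segment, and the computation has at least $B^g$ passes.*

*Proof.* We may suppress repetitions of a mask, since they repeat the row.

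By (R1), the slot occupied by the post of $(\sigma,i)$ never decreases. It is the same in the first and last rows, so all posts are always in their own slots. A row containing fillers is preceded and followed by rows of the same visit with the opposite parity. By (R2), its fillers for bin $i$ lie in bin $i$ of the visited segment.

We show by induction that a visit of $\sigma$ changes nothing outside segment $\sigma$. Consider two consecutive rows. The tokens to the right of the segment remain present and cannot move left, so they do not move. In the new row, a non-post slot to the left of the segment holds neither a filler nor, by (R3), a returning data token. It therefore holds a token that was already in this slot or further left, so these slots are also unchanged. This proves the first assertion.

At level $j$ of a visit, define the *current table* as follows. Its lines $1,\dots,j$ count the data tokens actually present in the bins, and its other lines are those of the register. This is a table, because bin $i$ holds exactly $\eta_i$ fillers and $\eta$ is the sum of the register lines $j+1,\dots,q$.

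Consider a move between levels $j-1$ and $j$, in either direction. The lines above $j$ do not change. The tokens of colours below $j$ can only move right, so the prefix sums of their lines cannot increase. Since all columns sum to $s$, the prefix sums of line $j$ cannot decrease. Moreover, if line $j$ is unchanged, then so are all the lines below it. Hence **the rank of the current table does not decrease**. Moves between $M_*$ and level $q$ move no data token.

It follows that the rank read is at least the rank previously stored, and the rank finally stored is at least the rank written. Between passes, let
$$\Phi=\sum_{\sigma=1}^g r_\sigma B^{\sigma-1},$$
where $r_\sigma$ is the rank stored in segment $\sigma$. A non-final pass changes some initial ranks from 0 to $B-1$, and lowers the next rank by at most one. So it lowers $\Phi$ by at most one. Initially $\Phi=B^g-1$, and the final pass must begin with $\Phi=0$. ∎

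### 4.3 Using the rest of the vocabulary

When $n$ is much larger than $w$, we use the spare letters to make every wait long. For this we attach the counter of Section 3.1 to the data tokens.

**Proposition 10.** *There is an absolute constant $C_0$ with the following property. Let $g\ge3$ and $q,s,Q\ge1$ be integers, and put $b=qs$ and $E=C_0(gq+b\log2b)$. If*
$$gb+E\le w\qquad\text{and}\qquad w+E+4gw(Q-1)\le n,$$
*then $L(n,w)\ge(q/es)^{gb}\,Q^{(g-1)b}$.*

*Proof.* For $C_0$ large enough, the first inequality lets us choose the number of padding slots so that a round has length $w$. Put $K=(g-1)b$. Let $x$ encode the intended computation and layout, with waits of $(g-1)Q^K$ rounds. We label $x$ as follows.

- The cells and posts of the first round receive the label "first". Those of the last round receive the label "last".
- Suppose $Q\ge2$. Number the data tokens $0,\dots,gb-1$, segment by segment, and number the rounds of each wait from 0. The occurrence of token $u$ in round $\rho$ of a wait has *index* $t=\rho gb+u$. It receives the label $(\rho\bmod(g-1),\,v_t,\,c_t)$, from the counter with $K$ digits in base $Q$. We call the first coordinate its *phase*.

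The token and its phase determine $t\bmod K$. A wait has $gKQ^K$ indices, so its last $K$ indices all have value $Q-1$.

Let $\tilde x$ be the labelled sequence. It uses at most $w$ unlabelled data and padding tokens, at most $4gw(Q-1)$ labelled data tokens, and at most $E$ other letters. So $G_w(\tilde x)$ has at most $n$ vertices. Let $\tilde y$ be any realization of it, and let $y$ be $\tilde y$ with its labels erased.

*There are at least $B^g$ waits.* A round ends with a padding slot, so Lemma 5(ii) applies to all letters labelled "first". It also applies to all letters labelled "last" except that of cell 1. By Lemma 8, $w$ divides $|y|$ and $y$ is an encoding. Its last state is that of $x$, so its computation halts. Its layout is anchored, since the posts of the first round are also preceded by the same sets of letters as in $x$. Lemma 9 gives at least $B^g$ waits. By (4), this finishes the proof when $Q=1$.

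*Each wait has at least $Q^K$ letters.* Assume $Q\ge2$. In $\tilde x$, arcs from the cell holding the waiting bit of $a'$ only reach tokens of the same round. So in $\tilde y$ too, a data token is labelled exactly when its round belongs to a wait. Assign indices in each wait of $\tilde y$ as above.

Define the *source* of an occurrence of token $u$ to be:

- token $u+b$ in the previous round, if $u<K$;
- token $u-K$ in the same round, if $u\ge K$.

Within a wait, the source of index $t\ge K$ is index $t-K$. Data tokens lie in their own segments in both $x$ and $y$, so a source is among the $k$ preceding positions. Conversely, in $x$, every arc from token $(u+b)\bmod gb$ to token $u$ joins a source to the corresponding occurrence.

Thus every relation between the label of an occurrence and that of its source in $\tilde x$ also holds in $\tilde y$. We use three of them.

- A labelled occurrence has phase 0 if its source is unlabelled. Otherwise it has the phase of its source, plus one modulo $g-1$ if $u<K$. So all phases in $\tilde y$ are correct.
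- Rule (1) holds for labelled occurrences, with an unlabelled source counting as $Q-1$.
- A labelled source of an unlabelled occurrence has value $Q-1$.

Rule (2) also holds in $\tilde y$. If $K\mid t$, only labels with $c_t=1$ exist for that token and phase. Otherwise, let $u$ be the token of index $t$.

If $u\ge1$, indices $t-1$ and $t$ lie in the same round, so they are joined by an arc in one direction or the other. The ends of this arc have equal phases. As $g-1\ge2$, it comes from a single round of $\tilde x$, where (2) holds. If $u=0$, there is an arc from token $gb-1$ of the previous round. In $\tilde x$, such an arc between labelled tokens only joins consecutive indices.

Every wait of $\tilde y$ therefore follows the counter. Its last $K$ indices are sources of unlabelled occurrences, so they all have value $Q-1$. One of them satisfies $t\equiv K-1\pmod K$, which forces
$$t\ \ge\ K(Q-1)Q^{K-1}\ \ge\ Q^K .$$
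Hence $|y|\ge B^gQ^K$, and (4) concludes the proof. ∎

### 4.4 Choice of the parameters

*Proof of Theorem 2.* Note that $\lambda\ge\log n$ is large. We may assume $n>\lambda^{16}$, as the bound is trivial otherwise. If $w\le\lambda^{10}$, then $16w\le\lambda^{16}<n$ and Proposition 6 suffices. So assume $w>\lambda^{10}$, and take
$$g=s=\lceil\lambda^3\rceil,\qquad q=\left\lfloor\frac{(1-1/\lambda)w}{gs}\right\rfloor,\qquad Q=\left\lceil\frac{n-w}{8gw}\right\rceil .$$
Then $(1-2/\lambda)w\le gb\le(1-1/\lambda)w$. Both $gq$ and $b\log2b$ are at most $w/\lambda^2$, so
$$E\le\frac w\lambda\le\frac{n-w}{2}.$$
Since also $4gw(Q-1)\le(n-w)/2$, Proposition 10 applies. We have
$$\frac q{es}\ge\frac{w}{\lambda^{10}}\ge1,\qquad Q\ge\frac{n}{\lambda^5w},\qquad (g-1)b\ge\Big(1-\frac4\lambda\Big)(w+1).$$
Finally $n^{4/\lambda}\le16$, and therefore
$$L(n,w)\ \ge\ \left(\frac n{\lambda^{15}}\right)^{(1-4/\lambda)(w+1)}\ \ge\ \left(\frac{n}{16\lambda^{15}}\right)^{w+1}\ \ge\ \left(\frac n{\lambda^{16}}\right)^{w+1}.\qquad∎$$

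## 5 An upper bound for windows close to the vocabulary size

We now prove Theorem 3. By Lemma 7, it suffices to bound the length $Z$ of a geodesic $y$ that uses no looped letter. Adding isolated vertices, we assume that the vertex set $V$ has size $n$.

Two distinct letters are in *conflict* if at least one of the two arcs between them is missing. For $k\le t\le|y|$, let
$$W_t=\{y_{t-k+1},\dots,y_t\},\qquad F_t=V\setminus W_t .$$
Then $|F_t|=n-k=d$. Whenever the sets involved are defined,
$$(u,v)\text{ is not an arc}\ \Longrightarrow\ u\in F_{j-1}\text{ if }y_j=v,\quad\text{and}\quad v\in F_{i+k}\text{ if }y_i=u.\tag{5}$$

The proof rests on two observations. Conflicting letters of a window are close to each other on average. The other letters can mostly be exchanged within a few groups, because a later moment at which a whole group is absent lets us undo the exchange. We first deal with the letters that have no conflict at all.

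### 5.1 Passing to a regular factor

Set aside the last $k$ letters of $y$. In what remains, consider the suffixes of length $2^i\lfloor(Z-k)/2^n\rfloor$ for $0\le i\le n$. We may assume that they are nonempty. Their alphabets are nested, so two consecutive ones are equal. After deleting a prefix, we may thus write
$$y=y'y''y''',\qquad |y'''|=k,\qquad |y'|\ge\lfloor(Z-k)/2^n\rfloor,$$
where every letter of $y'$ occurs in $y''$. Let $I$ be the set of letters of $y'$ that conflict with no letter of $y'$.

**Lemma 11.** *After rewriting some occurrences in $y'$ of letters of $I$ by other letters of $I$, we may assume that $y$ is a geodesic and that $y'$ has a factor $y^\circ$ with the following properties. Its length is at least $|y'|/(2n^2+1)-1$, and the letters of $I$ occurring in it appear in a fixed cyclic order.*

*Proof.* A *gap* of a letter is a pair of consecutive occurrences of that letter in $y'$. Among the geodesics obtained by such rewritings, choose one minimizing the sum of the squared lengths of all gaps.

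We claim that for distinct $u,v\in I$, at most one gap of $v$ contains a gap of $u$. Suppose that two gaps $(i_1,j_1)$ and $(i_2,j_2)$ of $v$, in this order, contain gaps $(i_1',j_1')$ and $(i_2',j_2')$ of $u$. Exchange $u$ and $v$ at all positions in $[j_1',i_2']$. These four gaps become $(i_r,j_r')$ and $(i_r',j_r)$ for $r=1,2$, and all other gap lengths are preserved.

The new gaps are longer than $k$, and all modified positions are at distance more than $k$ from both ends of $y'$. So the sequence is still admissible and has the same first $k$ and last $k$ letters. The sum of squares has decreased, which is a contradiction.

Mark the ends of these exceptional gaps, and the first and last occurrences in $y'$ of each letter of $I$. At most $2n^2$ positions are marked. Let $y^\circ$ be a longest unmarked factor of $y'$. Any two letters of $I$ that occur in $y^\circ$ alternate there, which gives the cyclic order. ∎

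### 5.2 Signatures

Consider a time $t$ such that the positions $t-2k+1,\dots,t+k$ lie in $y^\circ$. A letter of $W_t$ is *linked* if it conflicts with another letter of $W_t$. It is *loose* if it is neither linked nor in $I$.

To each $v\in F_t$ that occurs after time $t$, first at position $j$, we associate two *tests*:

- the set $\{u:(u,v)\text{ is not an arc}\}$, with time $j-1$;
- the set $\{u:(v,u)\text{ is not an arc}\}$, with time $j+k$.

Order these at most $2d$ tests by time, breaking ties by a fixed rule.

A loose letter $u$ conflicts with some letter of $y'$, which lies in $F_t$ and occurs in $y''$. So $u$ belongs to a test whose time is in $[t,|y|]$. Put two loose letters in the same *group* if the first test containing them is the same, and let $\delta(u)$ be the time of that test. By (5), $u\in F_{\delta(u)}$. In other words,
$$y_j\text{ is loose and }j\le\delta(y_j)\ \Longrightarrow\ j\le\delta(y_j)-k.\tag{6}$$

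The *signature* of $t$ consists of the following data, with positions measured relative to $t$:

- the set $W_t$;
- the position of each linked letter and of each letter of $I\cap W_t$;
- the partition of the loose letters into groups, and the set of positions occupied by each group.

**Lemma 12.** *Distinct times have distinct signatures.*

*Proof.* Suppose that $t<t'$ have the same signature. There is a permutation $\pi$ of the loose letters that preserves each group and transforms the window ending at $t'$ into the window ending at $t$. Let $\delta$ be defined with respect to $t'$. For $j>t'-k$, set
$$z_j=\begin{cases}\pi(y_j)&\text{if $y_j$ is loose and }j\le\delta(y_j),\\ y_j&\text{otherwise.}\end{cases}$$
Then $z$ begins with $y_{t-k+1}\cdots y_t$. By (6), it ends with the last $k$ letters of $y$. We show that $z$ is admissible. The sequence $y_1\cdots y_{t-k}\,z$ then contradicts the fact that $y$ is a geodesic.

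Let $i<j\le i+k$ be positions of $z$, at least one of which has been modified.

Suppose first that both letters are loose. Distinct loose letters do not conflict, so we only need $z_i\ne z_j$. Equality would force $y_i$ and $y_j$ into the same group, with $i\le\delta(y_i)<j$. This contradicts (6).

Suppose now that one letter $v$ is not loose, and that $(z_i,z_j)$ is not an arc. As $v$ conflicts with a loose letter, it lies in $F_{t'}$, and so its position exceeds $t'$.

- If $v=y_j$, then $z_i$ belongs to a test of time at most $j-1$. Thus $\delta(y_i)=\delta(z_i)\le j-1$, and (6) gives $i<j-k$.
- If $v=y_i$, then similarly $\delta(y_j)=\delta(z_j)\le i+k$, and (6) gives $j\le i$.

Both conclusions are impossible. ∎

**Lemma 13.** *There are at most $C_1^n(nd)^{k/2}n^{2d}$ signatures, for an absolute constant $C_1$.*

*Proof.* There are at most $2^n$ choices for $W_t$. This set determines the linked letters, and we let $\ell$ be their number.

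For a letter $u$, let $f(u)$ count the times $t'\in[t-k,t+k]$ with $u\in F_{t'}$. Then
$$\sum_u f(u)=(2k+1)d\le2nd .$$
Suppose that $v=y_i$ and $u=y_j$ conflict, where $t-k<i<j\le t$. The missing arc is $(u,v)$. Since neither letter has a loop, $v$ is absent from the positions $i+1,\dots,j+k$, and $u$ is absent from the positions $i-k,\dots,j-1$. Consequently
$$j-i<\min(f(u),f(v)).$$

Fix a rooted spanning tree in each component of the conflict graph on the linked letters, depending only on $W_t$. Every component has at least two vertices, so the number $a$ of non-roots is at least $\ell/2$. The distances in the window from the non-roots to their parents are positive integers with sum at most $2nd$. The number of choices for the positions of the linked letters is therefore at most
$$n^{\ell-a}\,2^a\binom{2nd}{a}\ \le\ n^{\ell-a}(4d)^a\,\frac{n^a}{a!}\ \le\ (4e)^n(nd)^{\ell/2}.$$

The groups are determined by the ordered list of tests, for which there are at most $(2d+1)^{2d}\le9^nn^{2d}$ choices. Each of the other $k-\ell$ positions is assigned to a group or to $I$. This gives at most
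$$(2d+1)^{k-\ell}\le3^n(nd)^{(k-\ell)/2}$$
choices. By Lemma 11, the letters in the positions assigned to $I$ are determined by the first of them, which leaves at most $n$ choices. Multiplying these bounds proves the lemma. ∎

*Proof of Theorem 3.* Lemmas 12 and 13 give $|y^\circ|\le3k+C_1^n(nd)^{k/2}n^{2d}$. By Section 5.1, $Z=O\big(2^nn^2(|y^\circ|+1)\big)$. Lemma 7 concludes the proof. ∎

## 6 Discussion

For unweighted digraphs, we have determined the order of $L(n,w)$ when $w$ is fixed and when $w\ge n$. We have also determined its exponent whenever $n-w=n^{1-o(1)}$. The worst case over $w\le n$ has length $(n!)^{1-o(1)}$, yet it is smaller than $n!$ by a factor $(\log n)^{\Theta(n)}$. Theorem 1(ii) also shows that directed unweighted realizability belongs to NP on instances with $w\ge n$, provided that $w$ is written in unary.

Two quantitative questions remain open. The first is the constant hidden in Corollary 4(ii), which our proofs place between $1/8$ and $32$. The second concerns the decrease towards polynomial length. For $n-w=n^\delta$ with $0<\delta<1$, Theorem 3 gives $L(n,w)\le n^{((1+\delta)/2+o(1))n}$, while Theorem 2 is informative only for $\delta>15/16$. We do not know the correct exponent in this range.
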